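# A note on choice and detect probabilities when the read-out can stop early

Claude

*Autonomous unpublished manuscript*

## Abstract

In the classical feedforward model, a neuron's choice probability (CP) is a U-shaped function of the fraction $p$ of trials on which one option is chosen. This shape has been proposed as a test of the model and as a correction for pooling data (Haefner, 2015). Its derivation assumes that evidence is read out for a fixed time. Here, we ask which shapes are possible when the subject can stop early. We keep linear pooling, take the noise to be Gaussian and white with stimulus-independent covariance, and let bias enter through the mean evidence. Responses are counted in a fixed window that contains the decision.

For neurons positively correlated with the evidence we prove three things. First, given the CP at $p=1/2$, the classical curve is the exact upper envelope over all stopping rules that treat the two options symmetrically and report the sign of the evidence. Second, for collapsing bounds we find the exact range of possible CPs. Its lower edge comes from a flat bound, for which the U disappears when CPs are close to $1/2$. Third, for detection by a one-sided bound, or by any rule with a closed convex set of misses, the bias-corrected detect probability (DP) of an imperfectly correlated neuron is nondecreasing in the signal.

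## 1 Introduction

Choice probabilities measure how well the response of one sensory neuron predicts a subject's decision (Britten et al., 1996). For a linear read-out of Gaussian responses they are determined by the read-out weights and the noise covariance (Haefner et al., 2013). Haefner (2015) found that unequal choice fractions multiply $\mathrm{CP}-1/2$ by approximately
$$h(p)=\frac{e^{-z^2/2}}{4p(1-p)},\qquad z=\Phi^{-1}(p),$$
in discrimination and detection alike. Here $\Phi$ is the standard normal distribution function, and $\phi$ will be its density. Chicharro et al. (2021) obtained the exact curve for a threshold applied to a Gaussian decision variable, allowed for feedback and stimulus-dependent covariance, and compared the predictions with data.

Subjects can, however, commit to a choice before the stimulus ends (Kiani et al., 2008). The evidence at the time of commitment is then not Gaussian, and these formulas do not apply. CPs in dynamic decision models have been simulated (Cohen and Newsome, 2009; Wimmer et al., 2015), and the effect of bounds on choice-triggered stimulus averages has been analyzed (Okazawa et al., 2018). We know of no earlier result that delimits the dependence of CP on bias across stopping rules. We give such limits here. They hold for the CP itself, without a weak-correlation approximation.

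## 2 Results

Let $\mathbf R(t)$ be the cumulative responses of the sensory neurons, modeled as a Brownian motion with mean $\mathbf f(s)t$ and covariance $\mathbf Ct$. Given weights $\mathbf w$ and a criterion $\theta$, the accumulated evidence is
$$D_t=\frac{\mathbf w^\top\mathbf R(t)-\theta t}{\sqrt{\mathbf w^\top\mathbf C\mathbf w}}=\mu t+W_t,\qquad \mu=\frac{\mathbf w^\top\mathbf f(s)-\theta}{\sqrt{\mathbf w^\top\mathbf C\mathbf w}},$$
where $W$ is a standard Brownian motion. Changing the stimulus $s$ or the criterion changes the drift $\mu$. The weights, covariance and decision rule stay fixed. We call $p(\mu)$, the probability of choice 1, the psychometric function.

The CP of neuron $i$ is the probability that $R_i(T)$ on a choice 1 trial exceeds $R_i(T)$ on an independent choice 2 trial. The neuron enters only through
$$\rho=\frac{(\mathbf C\mathbf w)_i}{\sqrt{C_{ii}\,\mathbf w^\top\mathbf C\mathbf w}}.$$
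We assume $0<\rho\le1$. Reversing the sign of $\rho$ replaces CP by $1-\mathrm{CP}$.

The classical model reports the sign of $D_T$. Its exact CP (Chicharro et al., 2021) can be written as
$$F(p,\rho)=\frac12+\frac{Q(p,\rho)}{p(1-p)},\qquad Q(p,\rho)=\frac1{2\pi}\int_0^{\arcsin(\rho/\sqrt2)}e^{-z^2/(2\cos^2\alpha)}\,d\alpha. \tag{1}$$
The function $F(p,\cdot)$ increases from 0 to 1 on $[-1,1]$. For any decision rule we can therefore define a *corrected correlation* $\hat\rho(\mu)$ by $F(p(\mu),\hat\rho(\mu))=\mathrm{CP}(\mu)$. This is the exact form of the correction proposed by Haefner (2015). The classical prediction is that $\hat\rho$ is constant.

**Discrimination.** A *symmetric rule* stops at a stopping time $0<\tau\le T$ of the evidence, with $\tau$ unchanged when $D$ is replaced by $-D$. It reports the sign of $D_\tau$ and breaks ties by a fair coin. The time $\tau$ may depend on the whole past of $D$ and on randomness independent of the neurons. Such a rule has $p(0)=1/2$, and we call $c=\mathrm{CP}(0)$ the *balanced CP*.

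Let $S(t)$ be the probability that a Brownian bridge of duration $t$ is not stopped before $t$. Put
$$q=\frac{\rho^2}{T},\qquad \kappa_t=\sqrt{\frac{q}{2-qt}},\qquad y_t=\mu t\kappa_t .$$
Both $p$ and CP depend on the rule only through $S$ (Methods):
$$2p-1=\int_0^T S(t)\,\frac{\mu e^{-\mu^2t/2}}{\sqrt{2\pi t}}\,dt, \tag{2}$$
$$p(1-p)\left(\mathrm{CP}-\tfrac12\right)=\frac12\int_0^T S(t)\,\frac{e^{-\mu^2t/2}}{\sqrt{2\pi t}}\Big[\kappa_t\phi(y_t)-\mu\big(\Phi(y_t)-\tfrac12\big)\Big]dt. \tag{3}$$
These formulas lead to an inequality between measurable quantities.

**Theorem 1.** *For every symmetric rule and every $\mu\neq0$, we have $\hat\rho(\mu)\le\hat\rho(0)$. Equivalently,*
$$\mathrm{CP}\le \mathrm{CP}_+(p,c):=\frac12+\frac1{2\pi p(1-p)}\int_0^{\frac\pi2(c-\frac12)}e^{-z^2/(2\cos^2\alpha)}\,d\alpha. \tag{4}$$
*A fixed stopping time gives equality. The inequality is strict unless the psychometric function is a cumulative Gaussian in $\mu$.*

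In particular, $\mathrm{CP}-\frac12\le h(p)(c-\frac12)$. Thus $h(p)$, introduced as an approximation for one rule, is a rigorous bound for all symmetric rules.

A *collapsing bound* is a nonincreasing, right-continuous function $b:[0,\infty)\to[0,\infty]$ with $b(0)>0$ and $b(T)=0$. It defines the symmetric rule $\tau=\inf\{t:|D_t|>b(t)\}$. This includes the *flat bound*, equal to $B$ before $T$ and zero afterwards, which is the standard drift-diffusion model with a forced response at $T$. The case $B=\infty$ is the classical model.

For a flat bound, $S(t)=K(B/\sqrt t)$ for $t<T$, where $K(x)=\sum_{k\in\mathbb Z}(-1)^ke^{-2k^2x^2}$ is Kolmogorov's distribution function. With $\rho=1$ and $\beta=B/\sqrt T$, its balanced CP is
$$c(\beta)=\frac12+\frac1\pi\int_0^1\frac{K(\beta/\sqrt t)}{\sqrt{t(2-t)}}\,dt. \tag{5}$$
This increases strictly from $1/2$ to 1. Let $\mathrm{CP}_-(p,c)$ be the CP of this model at choice fraction $p$, computed from (2) and (3), when $c(\beta)=c$.

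**Theorem 2.** *Fix $p\in(0,1)$ and $c\in(\frac12,1)$. Over all collapsing bounds, windows and neurons with balanced CP equal to $c$, the CPs at choice fraction $p$ form exactly the interval*
$$[\,\mathrm{CP}_-(p,c),\ \mathrm{CP}_+(p,c)\,].$$
*Moreover, for a flat bound with $p$ and $\rho$ fixed and $B/\sqrt T\to0$,*
$$\mathrm{CP}=c-\frac\pi2(2p-1)^2\left(c-\tfrac12\right)^3+O\!\left((c-\tfrac12)^5\right). \tag{6}$$
*In particular, (6) is the expansion of $\mathrm{CP}_-(p,c)$ as $c\to\frac12$.*

For $c=0.6$ and $p=0.9$, the upper edge is $0.621$, while (6) puts the lower edge at about $0.599$. The stopping rule can therefore remove the whole predicted increase, and even reverse it slightly. Without the collapse assumption the reversal can be large: there are symmetric rules with $c\to0.75$ whose CP tends to $0.5$ at $p\approx0.92$ (Methods).

Within the interval, faster collapse gives larger CPs. Say that $b_1$ *crosses $b_2$ from above* if, for some $t_\times\in[0,\infty]$, we have $b_1\ge b_2$ on $[0,t_\times)$ and $b_1\le b_2$ on $[t_\times,\infty)$.

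**Theorem 3.** *Let $b_1,b_2$ be collapsing bounds such that $b_1$ crosses $t\mapsto b_2(k^2t)/k$ from above for every $k>0$. If a neuron under $b_1$ and a neuron under $b_2$ have the same balanced CP, then $\mathrm{CP}_1\ge \mathrm{CP}_2$ at every common choice fraction.*

For example, the linear bounds $\max(B-vt,0)$ are ordered by the single number $Bv$.

**Detection.** A *convex rule* reports a miss when the path $(D_t)_{t\le T}$ lies in a fixed closed convex subset of $C[0,T]$, and a detection (choice 1) otherwise. We require both outcomes to have positive probability. Examples include detection when $D$, or a leaky integral of its increments, exceeds a one-sided bound of any shape. The DP is the CP of such a rule.

**Theorem 4.** *For every convex rule and $0<\rho<1$, the corrected correlation $\hat\rho(\mu)$ is nondecreasing on $\mathbb R$. It is strictly increasing unless $\Phi^{-1}(p(\mu))$ is affine in $\mu$.*

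If the classical curve is fitted at one signal level, it is thus a lower bound on DPs at stronger signals and an upper bound at weaker ones. For a constant one-sided bound of height $\sqrt T$ and a weakly correlated neuron, $\hat\rho/\rho$ rises from about $0.83$ at a hit rate of $0.09$ to about $0.95$ at a hit rate of $0.92$.

## 3 Discussion

We have determined how early stopping constrains the relationship between choice-related activity and choice bias. The results bear on each of the three uses suggested for the classical formula.

First, the U-shape does not follow from feedforward linear pooling alone. The flat-bound model is feedforward, pools linearly and has Gaussian noise, yet by (6) its CP can be almost independent of bias. A prediction shared by all symmetric rules is inequality (4). Testing it requires neither decision times nor the mapping from stimulus to drift.

Second, for symmetric rules the classical correction errs in a known direction. A CP measured under bias and converted to $p=1/2$ by (1) is a lower bound on the true balanced CP.

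Third, discrimination and detection cease to be equivalent. The corrected correlation peaks at balanced choices under symmetric rules, but is monotone in the signal under convex rules.

The assumptions matter when interpreting data. Stimulus-dependent covariance can also change these curves (Chicharro et al., 2021), so a departure from the U does not by itself demonstrate early stopping. Theorems 1–3 do not cover a biased starting point, and none of the results covers counting windows that end at the reaction time.

## 4 Methods

The proofs use three classical tools: Brownian local time, the counting of sign changes in the tradition of Sturm (see Karlin, 1968), and Ehrhard's inequality.

**CP as a covariance.** Let $X$ be $R_i(T)$ standardized to mean zero and variance one. Then $X=\sqrt q\,W_T+\sqrt{1-\rho^2}\,Z$, with $Z$ standard normal and independent of $W$. The two choice-conditioned distribution functions of $X$ average to $\Phi$ with weights $p$ and $1-p$. Hence $E[\Phi(X)\mid\text{choice 1}]=p/2+(1-p)\mathrm{CP}$, and
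$$N:=p(1-p)\left(\mathrm{CP}-\tfrac12\right)=E\big[(\Phi(X)-\tfrac12)\mathbf 1_{\text{choice 1}}\big]. \tag{7}$$

To recover (1), let choice 1 be the event $Y>-z$, where $(X,Y)$ is standard bivariate normal with correlation $\rho$. With $X'$ an independent standard normal, $N=P(X-X'>0,\,Y>-z)-p/2$. The correlation of $X-X'$ and $Y$ is $r=\rho/\sqrt2$. The derivative of this probability in $r$ is $e^{-z^2/(2(1-r^2))}/(2\pi\sqrt{1-r^2})$ (Plackett, 1954). Substituting $r=\sin\alpha$ gives $N=Q(p,\rho)$.

**Derivation of (2) and (3).** Write $E_0$ for expectation at zero drift and $\ell$ for the local time of $D$ at zero. For nonnegative predictable $H$,
$$E_0\int H_t\,d\ell_t=\int E_0[H_t\mid D_t=0]\,\frac{dt}{\sqrt{2\pi t}},$$
where the conditional expectation is taken under the Brownian bridge (Fitzsimmons et al., 1993).

Let $G$ be a smooth solution of $G_t+\frac12G_{xx}=0$ on $[0,T]\times\mathbb R$, with $G$ and $G_x$ growing at most exponentially in $x$. We claim that
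$$E_0\big[G(\tau,D_\tau)\operatorname{sgn}D_\tau\big]=\int_0^T S(t)\,G_x(t,0)\,\frac{dt}{\sqrt{2\pi t}}. \tag{8}$$
By symmetry, the part of $G$ that is even in $x$ contributes zero to both sides. For odd $G$, the left side is $E_0G(\tau,|D_\tau|)$. By the Itô–Tanaka formula this equals $E_0\int_0^\tau G_x(t,0)\,d\ell_t$, which proves (8).

The likelihood ratio of drift $\mu$ to drift zero at time $\tau$ is $e^{\mu D_\tau-\mu^2\tau/2}$. Taking $G=e^{\mu x-\mu^2t/2}$ therefore gives (2).

Given the evidence up to time $t$, the variable $X$ is normal with mean $\sqrt qW_t$ and variance $1-qt$. The conditional mean of $\Phi(X)$ is thus $\Phi(\kappa_tW_t)$. By (7) and optional stopping,
$$N=\tfrac12E\big[(\Phi(\kappa_\tau W_\tau)-\tfrac12)\operatorname{sgn}D_\tau\big].$$
The function $G=e^{\mu x-\mu^2t/2}\,[\Phi(\kappa_t(x-\mu t))-\frac12]$ satisfies the hypotheses of (8) and gives (3).

Since $\tau>0$ implies $\ell_\tau>0$, the function $S$ is not almost everywhere zero. Thus $c>1/2$, and $p>1/2$ for $\mu>0$. Also $p(-\mu)=1-p(\mu)$ and $\mathrm{CP}(-\mu)=\mathrm{CP}(\mu)$, so for Theorems 1–3 it suffices to take $\mu>0$.

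**A comparison lemma.** Write $N_\mu(q,S)$ for the right side of (3), integrated over $(0,1/q)$. It is defined whenever $S$ vanishes beyond $1/q$. Put $d\nu=\mu e^{-\mu^2t/2}(2\pi t)^{-1/2}dt$, so that $2p-1=\int S\,d\nu$ and
$$2\mu N_0(q,S)=\int S(t)\,\phi(0)\,\kappa_t\,e^{\mu^2t/2}\,d\nu. \tag{9}$$
The weight multiplying $S$ in (9) is strictly increasing in both $t$ and $q$. Stopping at a fixed time $u\le1/q$ is the classical model with $z=\mu\sqrt u$ and correlation $\sqrt{qu}$. Therefore
$$N_\mu(q,\mathbf 1_{(0,u)})=\frac1{2\pi}\int_0^{\arcsin\sqrt{qu/2}}e^{-\mu^2u/(2\cos^2\alpha)}\,d\alpha. \tag{10}$$

**Lemma 1.** *Fix $\mu>0$. For $j=1,2$, let $S_j$ be measurable, take values in $[0,1]$ and vanish beyond $1/q_j$. Suppose that*

1. *$\int S_1d\nu=\int S_2d\nu>0$;*
2. *for some $t_*\in[0,\infty]$, $S_1\ge S_2$ a.e. before $t_*$ and $S_1\le S_2$ a.e. after it;*
3. *$S_1$ is nonincreasing;*
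4. *$N_0(q_1,S_1)=N_0(q_2,S_2)$.*

*Then $N_\mu(q_1,S_1)\ge N_\mu(q_2,S_2)$, strictly unless $S_1=S_2$ a.e.*

*Proof.* If $S_1=S_2$ a.e., condition 4 forces $q_1=q_2$. Otherwise $S_1-S_2$ takes both signs on sets of positive measure. Hence $0<t_*<1/q_2$, and $S_1$ also vanishes a.e. beyond $1/q_2$. For any bounded, strictly decreasing $g$ on $(0,1/q_2]$, conditions 1 and 2 give
$$\int(S_1-S_2)\,g\,d\nu=\int(S_1-S_2)\,(g-g(t_*))\,d\nu>0. \tag{11}$$
Applied to the negative of the weight in (9), this gives $N_0(q_2,S_1)<N_0(q_2,S_2)$. By condition 4, $q_2<q_1$.

Set $\lambda=e^{-\mu^2/q_2}$ and $M=N_\mu-\lambda N_0$. By condition 4 it suffices to show
$$M(q_1,S_1)\ge M(q_2,S_1)>M(q_2,S_2). \tag{12}$$

For the first inequality, use condition 3 to write $S_1=\int\mathbf 1_{(0,u)}\,m(du)$ a.e., with $m$ a finite positive measure on $(0,1/q_1]$. By (10), for $q\le q_1$,
$$M(q,S_1)=\frac1{2\pi}\int\!\!\int_0^{\arcsin\sqrt{qu/2}}\Big[e^{-\mu^2u/(2\cos^2\alpha)}-\lambda\Big]d\alpha\,m(du).$$
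Here $\alpha\le\pi/4$ and $u\le1/q_2$, so the integrand is nonnegative. Thus $M(q,S_1)$ is nondecreasing in $q$.

For the second inequality, take $q=q_2$. Then $2\mu M(q_2,S)=\int SJ\,d\nu$, where
$$J(t)=\kappa\phi(y)-\mu\big(\Phi(y)-\tfrac12\big)-\lambda\phi(0)\,\kappa\, e^{\mu^2t/2}.$$
On $(0,1/q_2]$ we have $\kappa'=\kappa^3/2$, $\kappa^2\le q_2$, $y\ge0$ and $y'\ge\mu\kappa$. Also $\phi(0)e^{\mu^2t/2}\ge\phi(y)$ and $1-\lambda\le\mu^2/q_2$. Consequently
$$\begin{aligned}
J'&=\phi(y)\,(\kappa'-\kappa yy'-\mu y')-\lambda\phi(0)e^{\mu^2t/2}\left(\kappa'+\tfrac12\mu^2\kappa\right)\\
&\le\kappa\phi(y)\left[\tfrac12\kappa^2(1-\lambda)-\mu^2\right]\\
&\le-\tfrac12\mu^2\kappa\phi(y)<0 .
\end{aligned}$$
Now (11) with $g=J$ completes (12). ∎

**Proof of Theorem 1.** Let $(q_2,S_2)$ describe the given rule and neuron. Put $u=z^2/\mu^2$ and $S_1=\mathbf 1_{(0,u)}$, which gives the same $p$. Put $q_1=2\sin^2\!\big(\frac\pi2(c-\frac12)\big)/u$. Then $q_1u\le1$, and by (10) the balanced CPs agree. Condition 2 holds with $t_*=u$ because $0\le S_2\le1$.

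Lemma 1 and (10) give (4). Equality forces $S_2=\mathbf 1_{(0,u)}$ a.e., and then (2) shows that the psychometric function is $\mu\mapsto\Phi(\mu\sqrt u)$. Fixed stopping times give equality by (10). ∎

**Collapsing bounds.** Let $\xi$ be a Brownian bridge on $[0,1]$. For a collapsing bound,
$$S(t)=P\big(\sqrt t\,|\xi_r|\le b(tr)\text{ for all }r<1\big).$$
This is nonincreasing, with $S(0+)=1$. Hence $p(\mu)=\int\Phi(\mu\sqrt u)\,m(du)$ for a probability measure $m$ on $(0,T]$. In particular, $p$ increases continuously and strictly from 0 to 1.

**Lemma 2.** *If the collapsing bound $b_1$ crosses the collapsing bound $b_2$ from above, then $S_1,S_2$ satisfy condition 2 of Lemma 1.*

*Proof.* First check the bounds only at positive multiples of $2^{-n}$. Let $u_j(t,x)$ be the density of $D_t$, at zero drift, on the event that it passed all checks of $b_j$ before $t$. Put $v=u_1-u_2$. Call an even function *ordered* if, for some $x_0\in[0,\infty]$, it is nonnegative for $|x|<x_0$ and nonpositive for $|x|>x_0$.

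Until the first check at or after $t_\times$, we have $v\ge0$ by inclusion of events. That check, and each later one, replaces $v$ by
$$v\,\mathbf 1_{|x|\le b_1}-u_2\,\mathbf 1_{b_1<|x|\le b_2}.$$
This preserves being ordered, and it preserves being nonpositive.

Between checks, $v$ is convolved with a centered Gaussian of some variance $\sigma^2$. For $x\ge0$, the result has the sign of
$$I(x)=\int_0^\infty v(r)\,e^{-r^2/(2\sigma^2)}\cosh(xr/\sigma^2)\,dr.$$
For $x'>x$, the ratio $L(r)=\cosh(x'r/\sigma^2)/\cosh(xr/\sigma^2)$ is positive and increasing. If $v$ is ordered and $I(x)<0$, then $x_0<\infty$ and $I(x')\le L(x_0)I(x)<0$. So convolution preserves being ordered. Moreover, once $v(t,0)<0$, the function $v$ is nonpositive everywhere and remains so.

Thus there are no times $t<t'$ with $v(t,0)<0<v(t',0)$. The number $\sqrt{2\pi t}\,u_j(t,0)$ is the probability that a bridge of duration $t$ passes all checks. As $n\to\infty$ it decreases to $S_j(t)$, by continuity of the paths and right-continuity of $b_j$. Hence $S_1-S_2$ cannot be negative at one time and positive at a later time. ∎

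**Proof of Theorem 2.** The case $p=1/2$ is trivial, and the upper bound is Theorem 1.

For a flat bound, (2) shows that the choice fraction is a function $P(\beta,\mu\sqrt T)$, continuous and strictly increasing in both arguments. As $\beta$ ranges over $(0,\infty]$ it covers $(\frac12,\Phi(\mu\sqrt T)]$. As $\mu\sqrt T$ ranges over $(0,\infty)$ it covers $(\frac12,1)$.

Take a collapsing bound $b_1$ with window $T_1$, and a neuron with parameter $q_1\le1/T_1$ and balanced CP $c$. Suppose that the choice fraction at drift $\mu$ is $p$. We introduce two flat bounds with the same $p$ at the same $\mu$:

- The bound $b_2$ has $c(\beta_2)=c$, and its window $T_2$ is chosen to match $p$. We pair it with $q_2=1/T_2$, so its CP is $\mathrm{CP}_-(p,c)$.
- The bound $b_3$ has window $T_1$, and $\beta_3$ is chosen to match $p$. This is possible because (2) gives $p\le\Phi(\mu\sqrt{T_1})$.

The bound $b_1$ crosses $b_3$ from above. Lemma 2, together with (9) and the argument in (11), gives
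$$N_0(q_1,S_1)\le N_0(q_1,S_3)\le N_0(1/T_1,S_3).$$
This says $c\le c(\beta_3)$, so $\beta_2\le\beta_3$. Since $P(\beta_2,\mu\sqrt{T_2})=P(\beta_3,\mu\sqrt{T_1})$, it follows that $T_2\ge T_1$. Hence $b_1$ also crosses $b_2$ from above. Lemmas 1 and 2 now give $\mathrm{CP}_1\ge\mathrm{CP}_-(p,c)$.

To fill the interval, use flat bounds with $T=1$ and $\beta\in[\beta_2,\infty]$. For each $\beta$, a unique $\rho\le1$ gives balanced CP $c$, and a unique $\mu$ gives choice fraction $p$. Both depend continuously on $\beta$, by dominated convergence and strict monotonicity. The resulting CP moves continuously from $\mathrm{CP}_-$ to $\mathrm{CP}_+$.

For (6), rescale so that $B=1$. Then $T=\rho^2/q$ and $q\to0$. For $t<T$,
$$S(t)=\sqrt{2\pi t}\sum_{k=1,3,5,\dots}e^{-k^2\pi^2t/8}.$$
Extending (2) to $t=\infty$ with this expression gives the familiar logistic function $p_\infty=(1+\tanh\mu)/2$. The error is exponentially small in $1/q$. In particular, the drift that produces a fixed $p$ stays bounded.

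Uniformly for bounded $\mu$ and $t\le T$, the bracket in (3) equals
$$\frac{\sqrt q}{2\sqrt\pi}\Big[1-\mu^2t+\frac q{12}\big(3t-6\mu^2t^2+\mu^4t^3\big)\Big]+O\big(q^{5/2}(1+t)^5\big).$$
Comparing with the first and third derivatives of $\mu e^{-\mu^2t/2}$ in $\mu$, and using the exponential decay of $S$, we obtain
$$N=\frac{\sqrt q}{2\sqrt\pi}\Big[p_\infty'-\frac q{12}p_\infty'''\Big]+O(q^{5/2}).$$
With $V=p_\infty(1-p_\infty)$, we have $p_\infty'=2V$ and $p_\infty'''=8V(1-6V)$. Therefore
$$\mathrm{CP}-\tfrac12=\sqrt{q/\pi}\,\Big[1+\frac q6-\frac q2(2p-1)^2\Big]+O(q^{5/2}).$$
Subtracting the value at $p=1/2$ and using $c-\frac12=\sqrt{q/\pi}\,(1+O(q))$ gives (6). ∎

For the example following Theorem 2, take $T=\rho=1$ and stop at time $\varepsilon$ or time 1 with equal probability. Then
$$p=\tfrac12\Phi(\mu)+\tfrac12\Phi(\mu\sqrt\varepsilon),\qquad N=\tfrac12Q(\Phi(\mu),1)+\tfrac12Q(\Phi(\mu\sqrt\varepsilon),\sqrt\varepsilon).$$
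As $\varepsilon\to0$ we get $c\to3/4$. At $\mu=\varepsilon^{-1/2}$ we get $p\to(1+\Phi(1))/2$ and $N\to0$.

**Proof of Theorem 3.** Replacing $D_t$ by $D_{k^2t}/k$ changes $(b(t),T,\mu)$ to $(b(k^2t)/k,\,T/k^2,\,k\mu)$. It leaves $\rho$, $p$ and CP unchanged. Given $p>1/2$, choose $k$ so that the rescaled second model reaches $p$ at the same drift as the first. Lemmas 1 and 2 then apply. ∎

For linear bounds, rescaling preserves $Bv$. Suppose $B_1v_1\ge B_2v_2$. If $B_1\le B_2$, then $v_1\ge v_2$ and $b_1\le b_2$ throughout. If $B_1>B_2$, the first line starts higher and the two lines meet at most once. In both cases $b_1$ crosses $b_2$ from above.

**Proof of Theorem 4.** Ehrhard's inequality implies that, for a Gaussian measure $\gamma$ on $C[0,T]$ and a closed convex set $\mathcal M$, the function $e\mapsto\Phi^{-1}(\gamma(\mathcal M-e))$ is concave (Ehrhard, 1983; Bogachev, 1998, Section 4.2).

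Given $X=x$, the path $D$ is Gaussian with mean $(\mu+\sqrt qx)t$ and covariance $\min(t,t')-qtt'$. Hence
$$P(\text{detect}\mid X=x)=\Phi\big(\psi(\mu+\sqrt q\,x)\big)$$
for a convex function $\psi$. Because $\rho<1$, the density of $X$ given the path is everywhere positive. Together with the Cameron–Martin theorem, this makes all these conditional laws equivalent to Wiener measure. So $\psi$ is finite.

Fix $\mu$ and write $a(x)$ for this conditional probability. Raising the drift by $\sqrt q\,\varepsilon$ replaces $a(x)$ by $a(x+\varepsilon)$. By (7),
$$p(\varepsilon)=\int a(x)\phi(x-\varepsilon)\,dx,\qquad N(\varepsilon)=\int a(x)\big(\Phi(x-\varepsilon)-\tfrac12\big)\phi(x-\varepsilon)\,dx.$$
Since $0<a<1$, we have $|\hat\rho|<1$. The equation $N=Q(p,\hat\rho)$ defines $\hat\rho$ smoothly, because $\partial_\rho Q>0$.

The bivariate normal representation of $Q$ gives $\partial_pQ(p,\hat\rho)=u_0-\frac12$. Here $u_0=E[\Phi(X)\mid Y=-z]\in(0,1)$, and $Y$ has correlation $\hat\rho$ with $X$. Differentiating $N=Q(p,\hat\rho)$ at $\varepsilon=0$ gives
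$$\partial_\rho Q\cdot\frac{d\hat\rho}{d\varepsilon}=\int a\,g\,\phi\,dx,\qquad g(x)=x\big(\Phi(x)-u_0\big)-\phi(x). \tag{13}$$

The function $g$ is strictly convex as a function of $\Phi(x)$. Indeed,
$$\frac{d}{dx}\,\frac{g'(x)}{\phi(x)}=3+\frac{x(\Phi(x)-u_0)}{\phi(x)}\ge3-\frac{|x|\,\Phi(-|x|)}{\phi(x)}>2,$$
where the last step is Mills' inequality.

Now let $a_0(x)=\Phi\big((z+\hat\rho x)/\sqrt{1-\hat\rho^2}\big)$, the classical model with the same $p$ and $N$. Thus $a-a_0$ is orthogonal to both $1$ and $\Phi$ with weight $\phi$. Translating $a_0$ changes $z$ but not its correlation, so (13) applied to $a_0$ gives $\int a_0g\phi\,dx=0$.

If $\psi$ is affine, then $a=a_0$, the function $\hat\rho$ is constant, and $\Phi^{-1}(p(\mu))$ is affine.

Otherwise $a-a_0$ has the sign of a convex function that is not identically zero. The set where it is negative is therefore an interval. Orthogonality to 1 shows that this interval is neither empty nor all of $\mathbb R$. It cannot be a half-line with endpoint $x_1$, since that would contradict orthogonality to $\Phi-\Phi(x_1)$. So $a-a_0$ is negative on a bounded interval $(x_1,x_2)$ and positive outside its closure.

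Let $L$ be the affine function of $\Phi(x)$ that agrees with $g$ at $x_1$ and $x_2$. By strict convexity, $g-L$ has the same sign as $a-a_0$. Hence
$$\int a\,g\,\phi\,dx=\int(a-a_0)(g-L)\,\phi\,dx>0,$$
and (13) gives $d\hat\rho/d\mu>0$ at every $\mu$. ∎

For the numerical example, expand (1) and (7) to first order in $\rho$ and use $E[W_T\mathbf 1_{\text{detect}}]=p'(\mu)$. This gives $\hat\rho/\rho\to p'(\mu)/(\sqrt T\phi(z))$ as $\rho\to0$. With $T=1$ and a bound of height 1, the hit rate is $p(\mu)=\Phi(\mu-1)+e^{2\mu}\Phi(-\mu-1)$. The quoted values correspond to $\mu=-1$ and $\mu=2$.
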